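\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\geo}{\mathrm{geo}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\emg}{\mathrm{em}}
\newcommand{\tot}{\mathrm{tot}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Emergent Memories on Riemannian Manifolds:\\Optimal Designs, Load, and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
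\begin{document}
\maketitle

\begin{abstract}
An associative memory can have far more stable states than stored patterns.
We count these states for the intrinsic Epanechnikov memories of
Balasubramanian and Shi. Their emergence theorem gives up to $2^{m+1}-1$
memories by design in dimension $m$, and a Poisson number of novel memories
for random data at the storage threshold. We improve both parts. On every
compact manifold we construct $2^{\Omega(m^2)}$ novel memories inside one
ball of kernel radius, with every pattern retained. In constant curvature
we prove that this order is optimal, and we find the order of the optimal
exponent for every number $N$ of patterns in a small convex ball. For random
data on a fixed manifold we obtain the asymptotic mean count, with its
constant, at all loads, and a law of large numbers far beyond the threshold.
On high-dimensional spheres we find the exact exponential growth rate below
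typical-pattern capacity. There, random data at the storage threshold create
at least $2^{m/2}$ novel memories while retaining every pattern.
\end{abstract}

\section{Introduction}

Dense associative memories store patterns as minima of an energy. With the
compactly supported Epanechnikov kernel, patterns can be stored exactly while
overlaps between kernels create further minima \citep{hoover}.
\citet{bs} carried this model to a compact $m$-dimensional Riemannian
manifold, in a geodesic and a volume-corrected form. Their criterion for
storing an isolated pattern is exact, and their random capacity laws have
sharp constants. Their count of the additional, or \emph{emergent},
memories covers two special situations.

That count is their Theorem~4. Its designed part places $N\le m+1$ patterns
on a small simplex and obtains $2^N-1$ memories. Its random part fixes the
manifold, sends the kernel radius $h$ to zero, and takes $N^2h^m$ of order
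one. Conditional on retaining every pattern, the number of novel memories
is then asymptotically Poisson. In the first situation every subset of
patterns creates a memory, and in the second only isolated pairs matter.
We ask what happens when there are more patterns than a simplex can hold,
when many random kernels overlap, and when the dimension grows.

The difficulty in all three cases is self-consistency: the mean of a subset
must activate that subset and no other pattern. For designed data we solve
this constraint exactly with a telescoping configuration. For random data
we change variables from one pattern to the memory it helps to create.
In high dimension we reduce the constraint to an eigenvalue bound on a Gram
matrix.

We make three contributions.
\begin{itemize}[leftmargin=*,noitemsep]
\item \textbf{Designed emergence of optimal order.}
We raise the designed count from $2^{m+1}-1$ to
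$(4/3)^{m^2/8-O(m\log m)}$, for both energies and on every manifold. The
admissible novelty radius rises from $\tau h$ with $\tau<1/\sqrt2$ to any
$\tau<1$. In constant curvature we prove upper bounds of matching
logarithmic order for all $N$
(Section~\ref{sec:design}, Theorems~\ref{thm:design} and~\ref{thm:optimal}).

\item \textbf{Random emergence at all loads.}
We compute the mean count for both energies from the sparse regime to
arbitrarily large samples. For $m\ge3$ the count concentrates whenever
$h^{-m/2}\ll N\ll h^{-m-4}$. The Poisson law sits at the lower end of this
range (Section~\ref{sec:load}, Theorem~\ref{thm:load}).

\item \textbf{Random emergence in growing dimension.}
On $S^m$ we give the limit in probability of $m^{-1}$ times the logarithm
of the count. At the storage threshold it exceeds $\frac12\log2$ for every
fixed $h<\pi/2$, so the scarcity of random emergent memories is specific to
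fixed dimension (Section~\ref{sec:sphere}, Theorem~\ref{thm:sphere}).
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the origin of our
tools. The remaining appendices contain the proofs.

\section{Intrinsic memory and balance points}\label{sec:model}

\paragraph{Model.}
We use the model of \citet{bs}. The manifold $(\M,g)$ is smooth, connected,
compact and without boundary. Write $\theta_y$ for the volume density of
$\exp_y$, and $\omega_m$ for the volume of the unit ball of $\R^m$. For $h$
below the injectivity radius, put
\[
 \beta=2/h^2,\qquad q(x,y)=\tfrac12d(x,y)^2,\qquad
 \kappa(x,y)=a(x,y)\bigl(1-\beta q(x,y)\bigr).
\]
Here $a\equiv1$ in the geodesic model $T=\geo$, and
$a(x,y)=\theta_y(x)^{-1}$ in the corrected model $T=\vc$. Given distinct
patterns $\xi_1,\ldots,\xi_N$ and $\epsilon\ge0$, the active set and the
energy are
\[
 A(x)=\{i:d(x,\xi_i)<h\},\qquad
 E_T(x)=-\beta^{-1}\log\Bigl(\epsilon+\sum_{i\in A(x)}\kappa(x,\xi_i)\Bigr).
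\]

\paragraph{What is counted?}
A \emph{memory} is a critical point of $E_T$ near which $E_T$ is $C^2$ and
at which its Hessian is positive definite. A pattern is \emph{retained} if
it is a memory, and $\mathcal A_T$ is the event that all patterns are
retained. Let $N_\tot^T$ count all memories. For $\eta\ge0$, let
$N_\emg^T(\eta)$ count those with at least two active patterns and distance
at least $\eta$ from every pattern. For $\eta>0$ this is the number of
$\eta$-novel memories in the sense of \citet{bs}.

\paragraph{Four known facts.}
We use the following results of \citet{bs}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item (Lemmas G.1 and G.3.) Near the diagonal, $\grad_xq=-\log_xy$ and
$\Hess_xq=g+O(d(x,y)^2)$. The function $a$ is smooth and symmetric there,
and $a-1$ vanishes on the diagonal together with its differential.
\item (Theorem 3.) Let $h$ be small, depending only on $\M$. For nonempty
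$A$, the sum $\sum_{i\in A}\kappa(\cdot,\xi_i)$ has negative definite
Hessian on $\bigcap_{i\in A}B_h(\xi_i)$. It has at most one critical point
there, the \emph{balance point} $z_A$. The memories are exactly the $z_A$
with $d(z_A,\xi_j)>h$ for all $j\notin A$, and $z_{\{i\}}=\xi_i$. This also
holds for $T=\geo$ on the unit sphere with $h<\pi/2$, where supports are
strongly convex and $\Hess_xq$ has eigenvalues in $[h\cot h,1]$.
\item (Appendix K.) Fix $p\in\M$. Put
$D_h(y,w)=h^{-2}d(\exp_phy,\exp_phw)^2$ and
$a_h(y,w)=a(\exp_phy,\exp_phw)$. Then $D_h-\norm{y-w}^2$ and $a_h-1$ are
$O(h^2)$ in $C^2(\{\norm y\le2\})$, uniformly in $\norm w\le1$.
\item (Theorem M.1 and Corollary M.5, with its proof.) Let $q_h$ be the
probability that two independent patterns are within distance $h$. For
uniform patterns on $S^m$ and fixed $h<\pi/2$, we have
$m^{-1}\log q_h\to\log\sin h$. If also $N^2q_h\to2\lambda\in(0,\infty)$,
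then $\P(\mathcal A_\geo)\to e^{-\lambda}$.
\end{enumerate}

\section{Designed emergence: staircases, separation, and optimal counts}
\label{sec:design}

\begin{theorem}[Superexponential constructions]\label{thm:design}
Fix $p\in\M$ and $0<\tau<1$. There is $c>0$, depending on $\M$ and $\tau$,
with the following property. Let $n\ge1$ and $1\le s<m$ be integers, and
suppose
\[
 ns\le(4/3)^{(m-s-1)/2},\qquad 0<h\le c/(n\sqrt s).
\]
Then there are $N=2ns$ patterns at distance $h$ from $p$, all retained by
both energies, such that
\[
 N_\emg^T(\tau h)\ge(n+1)^s-1,\qquad T\in\{\geo,\vc\}.
\]
These memories lie in $B_h(p)$. For large $m$, the choice
$s=\lfloor m/2\rfloor$ with the largest admissible $n$ gives
$N_\emg^T(\tau h)\ge(4/3)^{m^2/8-O(m\log m)}$.
\end{theorem}

\paragraph{Why a staircase is self-consistent.}
Assign to each of $s$ coordinate axes the steps
$t_\ell=\sqrt\ell-\sqrt{\ell-1}$, $1\le\ell\le n$. The first $k$ steps sum
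to $\sqrt k$, and $2t_\ell\sqrt k>1$ holds exactly when $\ell\le k$. In our
configuration this inequality is the activation test, so each axis
independently supports $n+1$ levels. The other $m-s$ coordinates separate
the patterns and cancel from the means. For $m=256$, taking $s=111$ and
$n=8\cdot10^6$ gives more than $2^{2500}$ memories. Disjoint simplices with
the same total number of patterns give fewer than $2^{290}$.

\begin{theorem}[Retention forces separation and limits emergence]
\label{thm:optimal}
There is $R>0$, depending on $\M$, such that the following holds for both
energies, all sufficiently small $h$, and patterns in $B_R(p)$.

\textbf{Separation.} All patterns are retained if and only if their
pairwise distances exceed $h$.

\textbf{Upper bound.} If $\M$ has constant sectional curvature and all
patterns are retained, then
\begin{equation}
 N_\tot^T\le\min\Bigl\{\sum_{j=0}^{m+1}\binom Nj,\ 5^{m(m+1)}N\Bigr\}.
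 \label{eq:upper}
\end{equation}

\textbf{Optimal order.} Let $M_N$ be the maximum of $N_\tot^T$ over sets of
$N\ge2$ patterns in $B_R(p)$ that are all retained, with $h$ small depending
on $\M$ and $N$. In constant curvature,
\begin{equation}
 \log M_N\asymp\log N+\min\{m\log(1+N/m),\,m^2\}
 \label{eq:order}
\end{equation}
with absolute constants. If $N/m\to\infty$ and $\log N=o(m)$, then
$\log M_N\sim m\log(N/m)$. The lower bounds in both statements hold on every
manifold.
\end{theorem}

\paragraph{The role of the ball.}
Some restriction on the patterns is necessary. Equally spaced patterns
around a whole circle can be retained at arbitrarily small spacing
\citep[Proposition P.2]{bs}. In a small convex ball, pairing the balance
equations with an expanding vector field excludes such cancellation.

\section{Random emergence: sparse, dense, and saturated loads}\label{sec:load}

Let the patterns $X_1,\ldots,X_N$ be independent with density $f$ on a fixed
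manifold. Put $\rho=Nh^m$ and $\gamma=Nh^{m+2}$. Let $\chi_\tau$ be the
indicator of $\{u\in\R^m:\tau\le\norm u<1\}$, and write $*k$ for a
$k$-fold convolution power. Define
\begin{align*}
 \Psi_\tau(t)&=e^{-\omega_mt}\sum_{k\ge2}\frac{t^k}{k!}\,k^m\chi_\tau^{*k}(0),\\
 \Phi_f(\gamma)&=\int_\M\Bigl(\frac{(m+2)\omega_m\gamma f}{2\pi}\Bigr)^{m/2}
 \exp\Bigl(-\frac{\omega_m\gamma\norm{\grad f}^2}{2(m+2)f}\Bigr)\,dV.
\end{align*}

\begin{theorem}[The random count at all loads]\label{thm:load}
Let $h\to0$, $N\to\infty$, and $T\in\{\geo,\vc\}$.

\textbf{Bounded load.} If $f$ is continuous, $\rho=O(1)$, and
$0\le\tau<1$ is fixed, then
\begin{equation}
 \E N_\emg^T(\tau h)\sim h^{-m}\int_\M\Psi_\tau(\rho f)\,dV.
 \label{eq:bounded}
\end{equation}

\textbf{Diverging load.} Let $f$ be positive and $C^2$, and let
$\rho\to\infty$. Suppose that $\gamma=O(1)$ or that all critical points of
$f$ are nondegenerate. Then
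\begin{equation}
 \E N_\emg^T(0)\sim h^{-2m}\Phi_f(\gamma).
 \label{eq:dense}
\end{equation}
In the nondegenerate case, $\gamma\to\infty$ gives
\begin{equation}
 \E N_\emg^T(0)\sim\Bigl(\frac{m+2}{h^2}\Bigr)^m
 \sum_{z:\,\grad f(z)=0}\frac1{|\det\Hess\log f(z)|}.
 \label{eq:saturated}
\end{equation}

\textbf{Concentration.} The count divided by its mean tends to one in
probability in~\eqref{eq:bounded} if $N^2h^m\to\infty$. The same holds
in~\eqref{eq:dense} if $Nh^{m+4}\to0$ for $m\ge3$, if $Nh^6\log N\to0$ for
$m=2$, and if $Nh^3\to0$ for $m=1$.
\end{theorem}

\paragraph{From the Poisson window to superlinear growth.}
When $N^2q_h\to2\lambda$, only the term $k=2$ survives
in~\eqref{eq:bounded}, and it tends to $(2^m-(2\tau)^m)\lambda$. For
$\tau\ge1/2$ this is the Poisson mean of \citet{bs}. For smaller $\tau$,
their conditioning on $\mathcal A_T$ also removes the pairs closer than $h$.
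Theorem~\ref{thm:load} is unconditional, since $\P(\mathcal A_T)\to0$ beyond
that window. At $\rho\asymp1$ the count has order $N$. At diverging load
with bounded $\gamma$ it has order $N\rho^{m/2-1}$, which is superlinear
exactly when $m\ge3$. On a surface with $\rho\to\infty$ and $\gamma\to0$,
it is asymptotic to $2N$ for every metric and positive $C^2$ density.

\paragraph{Why the count saturates.}
Each new pattern adds a support boundary and refines the landscape. At the
same time, the drift along $\grad f$ confines memories to within about
$\gamma^{-1/2}$ of the critical points of $f$. The two effects cancel, and
the right side of~\eqref{eq:saturated} does not involve $N$. Saddles and
minima of $f$ contribute by the same formula as maxima.

\section{Growing dimension: the emergence exponent on spheres}\label{sec:sphere}

Take independent uniform patterns on the unit sphere $S^m$. Fix
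$0<h<\pi/2$, and let $m\to\infty$ with $m^{-1}\log N\to\alpha\in(0,\infty)$.
We treat the geodesic energy, because the corrected capacity is eventually
zero at fixed $h$. The typical-pattern capacity exponent is
$\alpha_c=-\log\sin h$, and the all-pattern exponent is $\alpha_c/2$
\citep[Corollary M.5]{bs}. For $\alpha<\alpha_c$ define
\[
 \zeta_k=\max\{1,k\cos^2h\},\qquad
 \phi_k=k\alpha+\frac12\log\zeta_k+\frac{k-1}2\log\frac{k-\zeta_k}{k-1},
 \qquad \Sigma(\alpha,h)=\max_{k\ge2}\phi_k.
\]
The maximum exists because $\phi_k=k(\alpha-\alpha_c)+O(\log k)$.

\begin{theorem}[Exponentially many memories from random data]\label{thm:sphere}
Fix $0\le\tau\le1/2$.

\textbf{Below typical capacity.} Let $\alpha<\alpha_c$. If
$\Sigma(\alpha,h)<0$, then $N_\emg^\geo(0)=0$ with probability tending to
one. If $\Sigma(\alpha,h)>0$, then
\begin{equation}
 m^{-1}\log N_\emg^\geo(\tau h)\longrightarrow\Sigma(\alpha,h)
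 \quad\text{in probability}.
 \label{eq:exponent}
\end{equation}

\textbf{At the storage threshold.} If $N^2q_h\to2\lambda\in(0,\infty)$,
then~\eqref{eq:exponent} also holds conditionally on $\mathcal A_\geo$, and
its limit satisfies $\Sigma(\alpha_c/2,h)>\frac12\log2$.

\textbf{Above typical capacity.} If $\alpha>\alpha_c$, then
$m^{-2}\log\E N_\emg^\geo(0)\to(\alpha-\alpha_c)/2$.
\end{theorem}

\paragraph{Why pairs need not dominate.}
The number $\phi_k$ balances the $N^k$ choices of $k$ patterns against the
probability that they fit in one cap. At the storage threshold with
$h=\pi/3$, the maximum is attained at $k=7$, and there are about $N^{5.3}$
novel memories. This power of $N$ diverges as $h\uparrow\pi/2$, since
$\alpha_c\to0$ while $\Sigma>\frac12\log2$.

\section{Summary and limitations}
Exact storage is compatible with $2^{\Omega(m^2)}$ designed memories in one
ball, and with exponentially many random ones on high-dimensional spheres.
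On a fixed manifold, the mean random count grows with the load and then
saturates. Several questions remain open here. Our upper bound on designs
needs constant curvature, and the best constant in front of $m^2$ is not
determined. The construction improves on the simplex only in large
dimension. Outside the concentration ranges of Theorem~\ref{thm:load}, and
above $\alpha_c$ in Theorem~\ref{thm:sphere}, we determine only the mean.

\section*{AI use statement}
This paper, including its proofs, was written by an AI system. It reports
no numerical experiments.

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Related work and positioning}\label{app:related}

\paragraph{Compact-support memory.}
\citet{hoover} introduced the Euclidean energy and identified its memories
as subset means. For uniform data they state an upper bound exponential in
the load, and for grids a count at most linear in $N$. The closest work is
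\citet{bs}. Besides the emergence theorem, it writes the mean count as a sum
over subset sizes (Proposition J.2) and applies hyperplane counting on
spheres (Proposition L.1). We evaluate that sum asymptotically, and the
first bound in~\eqref{eq:upper} is their argument. \citet{petrova} study
thermal retrieval for this kernel on spheres at exponential load, without
counting minima.

\paragraph{Modes of kernel density estimates.}
Kac--Rice formulas \citep{azais} give expected mode counts for smooth
kernels \citep{mmf,konakov,grs}. Lemma~\ref{lem:rice} is a formula of this
type. Here the gradient jumps at each support boundary, while the Hessian
elsewhere is nearly determined by the number of active patterns.
\citet{hall} show that univariate Epanechnikov mode counts are not monotone
in the bandwidth. \citet{bobrowski} count critical points of the distance to
a random sample on a manifold, with a similar division into load regimes.
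\citet{efr} obtain superlinearly many Gaussian modes from simplices and
their products.

\paragraph{Borrowed tools.}
Our separating vectors come from the greedy spherical-code bound of
Chabauty, Shannon, and Wyner \citep{wyner}. In flat space, the separation
statement is the familiar description of equilibria of bounded-confidence
dynamics \citep{blondel}. Exponential tilting and the Fourier proof of the
local limit theorem are classical. The second-moment argument on spheres
follows the one for small subgraphs of random graphs \citep{jlr}.

\section{Proofs for designed patterns}\label{app:design}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Put $r=m-s$ and write $T_p\M=\R^s\oplus\R^r$ orthogonally. Let
$e_1,\ldots,e_s$ be the standard basis of $\R^s$.

\paragraph{Separating vectors.}
Fix a maximal set of unit vectors in $\R^r$ whose pairwise inner products
have absolute value less than $1/2$. It is finite, so these absolute values
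are at most some $\vartheta\in[0,1/2)$. We claim that it has at least
$(4/3)^{(r-1)/2}$ elements. This is clear for $r=1$. For $r\ge2$, let $U$ be
a uniform unit vector and $u$ a fixed one. Then $1-\ip Uu^2$ has density
proportional to $t^{(r-3)/2}(1-t)^{-1/2}$ on $(0,1)$. Substituting $t=3t'/4$
gives
\[
 \P(|\ip Uu|\ge1/2)=\P(1-\ip Uu^2\le3/4)\le(3/4)^{(r-1)/2}.
\]
By maximality these events cover the sphere as $u$ ranges over the set,
which proves the claim. Choose distinct elements $u_{j\ell}$ for
$1\le j\le s$ and $1\le\ell\le n$.

Fix $\sigma>0$ with $2\sigma\le1-\tau$ and $\vartheta+2\sigma^2\le1/2$. One
choice serves all $r<m$. With $t_\ell=\sqrt\ell-\sqrt{\ell-1}$, define the
unit vectors
\[
 w_{j\ell}^\pm=\sigma t_\ell e_j\pm\sqrt{1-\sigma^2t_\ell^2}\;u_{j\ell}.
\]
The patterns are $\exp_p(hw_{j\ell}^\pm)$. Any two distinct vectors $w,w'$
in this family have inner product at most $\sigma^2+\vartheta$, so
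\begin{equation}
 \norm{w-w'}^2\ge1+2\sigma^2.\label{eq:sep}
\end{equation}

\paragraph{Exact Euclidean margins.}
For a nonzero $\mathbf k\in\{0,\ldots,n\}^s$, put $K=\sum_jk_j$ and
$A_{\mathbf k}=\{w_{j\ell}^\pm:\ell\le k_j\}$. This set has $2K$ elements.
Its centroid satisfies
\[
 \bar w=\frac\sigma K\sum_j\sqrt{k_j}\,e_j,\qquad
 \norm{\bar w}^2=\frac{\sigma^2}K,\qquad
 1-\norm{\bar w-w_{j\ell}^\pm}^2
 =\frac{\sigma^2}K\bigl(2t_\ell\sqrt{k_j}-1\bigr).
\]
The $t_\ell$ decrease, and direct expansion gives $2t_k\sqrt k-1=t_k^2$ for
$k\ge1$ and $2t_{k+1}\sqrt k-1=-t_{k+1}^2$ for $k\ge0$. Put
$\Delta=\sigma^2/(4n^2s)$. Since $t_n^2\ge1/(4n)$ and $K\le ns$,
\begin{equation}
 \norm{\bar w-w}^2\le1-\Delta\quad(w\in A_{\mathbf k}),\qquad
 \norm{\bar w-w}^2\ge1+\Delta\quad(w\notin A_{\mathbf k}).
 \label{eq:margin}
\end{equation}

\paragraph{Passing to the manifold.}
We follow the perturbation step of \citet[Appendix K]{bs}. By (F3), the
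average of $a_h(y,w)(1-D_h(y,w))$ over $w\in A_{\mathbf k}$ is within $Ch^2$,
in $C^2$, of a constant minus $\norm{y-\bar w}^2$. The constant $C$ depends
only on $\M$, and we take it large enough to serve in (F3) too. Choose $c$
so that (F2) and (F3) apply and $6Ch^2<\Delta$.

On the sphere $\norm{y-\bar w}=Ch^2$, the outward derivative of the average
is at most $-2Ch^2+Ch^2<0$. Its maximum over the enclosed ball is therefore
an interior critical point $y_{\mathbf k}$. For every pattern vector $w$,
\[
 \bigl|D_h(y_{\mathbf k},w)-\norm{\bar w-w}^2\bigr|
 \le Ch^2+5\norm{y_{\mathbf k}-\bar w}<\Delta.
\]
By~\eqref{eq:margin} and (F2), $\exp_p(hy_{\mathbf k})$ is a memory with
active set $A_{\mathbf k}$. Different $\mathbf k$ give different active sets,
so there are $(n+1)^s-1$ such memories. Each lies within
$(\sigma+Ch^2)h\le(1-\tau)h$ of $p$, and hence at least $\tau h$ from every
pattern. Finally, \eqref{eq:sep} and (F3) show that the patterns are more
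than $h$ apart, so (F2) retains all of them.

For the largest admissible $n$ we have
$(n+1)^s\ge(4/3)^{s(m-s-1)/2}s^{-s}$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Choose $R$ so that $q(\cdot,p)$ is smooth with Hessian at least $g/2$ on
$B_{2R}(p)$, and take $h<R$.

\paragraph{Separation.}
Separated patterns are retained by (F2). For the converse, put
$W=\grad q(\cdot,p)$ and
$\mathcal Lu(x,y)=d_xu(W(x))+d_yu(W(y))$. Let $x,y\in B_R(p)$ satisfy
$0<d(x,y)<h$. Let $F(t)$, $0\le t\le1$, be the value of $q(\cdot,p)$ along
the minimizing geodesic from $x$ to $y$, which stays in $B_{2R}(p)$. By (F1),
\[
 \mathcal Lq(x,y)=F'(1)-F'(0)\ge\tfrac12d(x,y)^2.
\]
The local flow of $(W,W)$ preserves the diagonal. Hence $\mathcal La$, like
$a-1$, vanishes there together with its differential, and
$|\mathcal La|\le Cd(x,y)^2$. For small $h$ we have $a\ge1/2$, so
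\begin{equation}
 \mathcal L\kappa=(1-\beta q)\mathcal La-\beta a\mathcal Lq
 \le(C-\beta/4)\,d(x,y)^2<0.
 \label{eq:virial}
\end{equation}
Suppose all patterns are retained. By (F2), no two are at distance exactly
$h$. Pair the stationarity equation at $\xi_i$ with $W(\xi_i)$ and sum over
$i$. Each kernel has zero gradient at its own center, and $\kappa$ is
symmetric, so
\[
 \sum_{i<j:\ d(\xi_i,\xi_j)<h}\mathcal L\kappa(\xi_i,\xi_j)=0.
\]
By~\eqref{eq:virial} this sum has no terms.

\paragraph{Upper bounds.}
In constant curvature, shrink $R$ so that $B_{2R}(p)$ is isometric, as a
metric space, to a ball in the model space. Embed the model in $\R^{m+1}$ as
a sphere, as a hyperboloid, or by $x\mapsto(x,\norm x^2)$. In each case
$d(x,\xi_i)<h$ becomes an affine inequality. By (F2), distinct memories lie
in distinct open regions of the resulting hyperplane arrangement. An
arrangement of $n$ hyperplanes in $\R^{m+1}$ has at most
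$\sum_{j=0}^{m+1}\binom nj\le(n+1)^{m+1}$ regions \citep{zaslavsky}. This
proves the first bound in~\eqref{eq:upper}.

If $\xi_i$ is active at a memory, all its active patterns lie in
$B_{2h}(\xi_i)$. The balls of radius $h/2$ about the patterns in
$B_{2h}(\xi_i)$ are disjoint and lie in $B_{5h/2}(\xi_i)$. Their number is at
most $5^m(1+O(h^2))$, and hence at most $5^m$ for small $h$. The memories
activating $\xi_i$ are thus distinguished by at most $5^m-1$ hyperplanes.
Summing over $i$ proves the second bound.

\paragraph{Matching the orders.}
The first bound in~\eqref{eq:upper} is $2^N$ for $N\le m+1$, and at most
$(eN/(m+1))^{m+1}$ otherwise. With the second bound, this gives both
asserted upper estimates for $\log M_N$.

For small $h$, a construction with fewer than $N$ patterns can be completed
by patterns whose supports meet no other support. This loses no memory, and
it also shows $M_N\ge N$. Let $m_0$ be a large absolute constant.
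If $m\le m_0$, the bound $M_N\ge N$ proves~\eqref{eq:order}. If $N\le2m$, the
simplex of \citet[Theorem 4]{bs} gives $M_N\ge2^{\min\{N,m+1\}}-1$, which
suffices because $m\log(1+N/m)\le N$. Otherwise use
Theorem~\ref{thm:design} with
\[
 s=\lfloor m/2\rfloor,\qquad
 n=\bigl\lfloor s^{-1}\min\{N/2,(4/3)^{(m-s-1)/2}\}\bigr\rfloor.
\]
Then $M_N\ge(n+1)^s$ and $n+1\ge\min\{N/m,e^{m/20}\}$. Together with
$M_N\ge N$, this proves~\eqref{eq:order}. In the last regime, take
$s=m-1-\lceil2\log N/\log(4/3)\rceil\sim m$ and $n=\lfloor N/(2s)\rfloor$.
Then $\log M_N\ge s\log(N/(2m))\sim m\log(N/m)$.
\end{proof}

\section{A counting formula and the proof at all loads}\label{app:load}

In this appendix, constants may depend on $\M$, $f$, $\tau$, and any assumed
bound on $\rho$ or $\gamma$. Put
\[
 Y_x(y)=\tfrac h2\grad_x\kappa(x,y),\qquad b(x)=\int_{B_h(x)}f\,dV.
\]
By (F1), uniformly in $x$ and in $C^1$ on the unit ball,
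\begin{equation}
 Y_x(\exp_xhu)=au+\tfrac h2(1-\norm u^2)\grad_xa=u+O(h^2).
 \label{eq:Y}
\end{equation}
For small $h$, $Y_x$ is therefore a diffeomorphism from $B_h(x)$ onto its
image. The product rule also gives
$\frac h2\Hess_x\kappa=-h^{-1}(g+O(h^2))$ on the support.
For $\bar f\ge0$, let $Q_x[\bar f]$ be the density of the image of
$\bar f\,dV|_{B_h(x)}$ under $Y_x$. It equals $\bar f(y)/|\det DY_x(y)|$ at
$Y_x(y)$ and vanishes off the image.

\begin{lemma}[Exchanging a pattern for its balance point]\label{lem:rice}
Fix $y_2,\ldots,y_k$, and let $X$ have density $\bar f$. Let $z$ be the
balance point of $X,y_2,\ldots,y_k$ when it exists. For measurable $F\ge0$,
\[
 \E[F(z,X);\,z\text{ exists}]
 =\int F(x,y_1(x))\,J(x)\,
 Q_x[\bar f]\Bigl(-\sum_{i\ge2}Y_x(y_i)\Bigr)\,dV(x).
\]
The integral runs over those $x\in\bigcap_{i\ge2}B_h(y_i)$ for which
$\sum_{i=1}^kY_x(y_i)=0$ has a solution $y_1=y_1(x)\in B_h(x)$, and
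\[
 J=\Bigl|\det\Bigl(\tfrac h2\sum_{i=1}^k\Hess_x\kappa(x,y_i)\Bigr)\Bigr|
 =(1+O(h^2))(k/h)^m
\]
uniformly in $k$ and the patterns. For $T=\geo$ on $S^m$, the formula holds
for all $h<\pi/2$, with $(k\cot h)^m\le J\le(k/h)^m$.
\end{lemma}
\begin{proof}
Consider the pairs $(x,y_1)$ that solve $\sum_iY_x(y_i)=0$ with all
$d(x,y_i)<h$. The point $y_1$ determines $x$ by (F2), and $x$ determines
$y_1$ because $Y_x$ is injective. The two partial derivatives of the
equation are $\frac h2\sum_i\Hess_x\kappa(x,y_i)$ and $DY_x(y_1)$, and both
are invertible. By the implicit function theorem, $x\mapsto y_1(x)$ is a
diffeomorphism between open sets, with Jacobian $J/|\det DY_x(y_1)|$.
Changing variables proves the formula. The Hessian estimate above gives the
estimate for $J$. On the sphere, use $Y_x=h^{-1}\log_x$ and the eigenvalue
bounds in (F2).
\end{proof}

Given $k$ patterns with balance point $x$, the other patterns avoid
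$\overline B_h(x)$ with probability $(1-b(x))^{N-k}$. Apply the lemma to one
of the $k$ patterns and integrate over the other $k-1$. With
$Q_{x,\tau}=Q_x[f\ind\{d(x,\cdot)\ge\tau h\}]$, this gives
\begin{equation}
 \E N_\emg^T(\tau h)=\frac{1+O(h^2)}{h^m}\int_\M\sum_{k\ge2}\binom Nk
 (1-b(x))^{N-k}k^mQ_{x,\tau}^{*k}(0)\,dV(x).
 \label{eq:master}
\end{equation}
The formula remains valid when the location $x$ or the size $k$ of the
active set is restricted on both sides.

We also use Theorem~1 of \citet{bobkov} for identically distributed
summands: every bounded probability density $p$ on $\R^m$ satisfies
\begin{equation}
 \sup p^{*j}\le(e/j)^{m/2}\sup p,\qquad j\ge1.
 \label{eq:bc}
\end{equation}
The bound holds pointwise because $p^{*j}$ is continuous for $j\ge2$.

\begin{proof}[Proof of Theorem~\ref{thm:load}, bounded load]
By~\eqref{eq:Y}, the functions $h^{-m}Q_{x,\tau}$ are uniformly bounded and
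supported in the ball of radius two. They converge in $L^1$ to
$f(x)\chi_\tau$, uniformly in $x$. Hence $Q_{x,\tau}^{*k}(0)\le(Ch^m)^k$, and
for each fixed $k\ge2$,
\[
 Q_{x,\tau}^{*k}(0)=h^{mk}\bigl(f(x)^k\chi_\tau^{*k}(0)+o(1)\bigr),\qquad
 (1-b(x))^{N-k}=e^{-\omega_m\rho f(x)}+o(1).
\]
After division by $h^{-m}\rho^2$, the $k$th term of~\eqref{eq:master} equals
\[
 \frac{\rho^{k-2}k^m\chi_\tau^{*k}(0)}{k!}\int_\M f^ke^{-\omega_m\rho f}\,dV+o(1).
\]
It is also at most $C^kk^m/k!$, which is summable. The term $k=2$ is bounded
away from zero. Summing proves~\eqref{eq:bounded} and shows that the mean
has order $h^{-m}\rho^2=N^2h^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}, diverging load]
Put $p_x=Q_{x,0}/b(x)$, a probability density. The sum in~\eqref{eq:master}
equals $\E[K^mp_x^{*K}(0);K\ge2]$ with $K\sim\Bin(N,b(x))$. All estimates
below are uniform in $x$.

\paragraph{The drift.}
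Define
\[
 f_h(x)=\frac{m+2}{2\omega_mh^m}\int_{B_h(x)}\kappa(x,y)f(y)\,dV(y).
\]
Substitute $y=\exp_x(hu)$ in a smooth local orthonormal frame. The integrand
becomes $h^m(1-\norm u^2)$ times a function of $x$ that tends to $f$ in
$C^2$, uniformly in $u$. Since
$\int_{\norm u<1}(1-\norm u^2)\,du=2\omega_m/(m+2)$, we get $f_h\to f$ in
$C^2$. The truncated kernel is Lipschitz, so we may also differentiate the
original integral under the integral sign. The mean of $p_x$ is therefore
\[
 \mu_x=\frac{\omega_mh^{m+1}}{(m+2)b(x)}\grad f_h(x)
 =(1+o(1))\frac{h\grad f_h(x)}{(m+2)f(x)},
\]
where the factor $1+o(1)$ is a scalar.

\paragraph{Tilting and the local limit.}
The densities $p_x$ are uniformly bounded, have uniformly bounded support,
and converge in $L^1$ to the uniform density on the unit ball. That density
has covariance $\mathrm{Id}/(m+2)$. The convex function
$\Lambda(t)=\log\int e^{\ip tu}p_x(u)\,du$ thus has gradient $\mu_x=O(h)$ at
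zero, and its Hessian tends to $\mathrm{Id}/(m+2)$ as $t,h\to0$. It has a
minimizer $t_x=O(h)$, and Taylor's formula gives
\[
 I_x:=-\Lambda(t_x)=(1+o(1))\tfrac{m+2}2\norm{\mu_x}^2.
\]
The density $\tilde p_x(u)=e^{\ip{t_x}u+I_x}p_x(u)$ has mean zero and the same
uniform limit. Moreover, $p_x^{*k}(0)=e^{-kI_x}\tilde p_x^{*k}(0)$.

Let $\varphi$ be the characteristic function of $\tilde p_x$. Taylor's
formula gives $|\varphi(t)|\le e^{-c\norm t^2}$ on a fixed ball about zero.
Outside that ball, $|\varphi|\le1-c$ by the $L^1$ convergence. Plancherel's
identity gives $\int|\varphi|^2\le C$. By Fourier inversion,
\[
 k^{m/2}\tilde p_x^{*k}(0)=(2\pi)^{-m}\int\varphi(t/\sqrt k)^k\,dt
\]
is bounded for $k\ge2$. It tends to $((m+2)/(2\pi))^{m/2}$ as $k\to\infty$
and $h\to0$, by dominated convergence on the rescaled ball and the bound
$Ck^{m/2}(1-c)^{k-2}$ outside it.

\paragraph{Summing over active sizes.}
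Write $b=b(x)$ and $B=1-b(1-e^{-I_x})$. For every function $G$,
\[
 \E[G(K)e^{-KI_x}]=B^N\,\E G(K'),\qquad K'\sim\Bin(N,be^{-I_x}/B).
\]
Here $B^N=\exp(-(1+o(1))NbI_x)$. Since $Nb\to\infty$, we have $K'/(Nb)\to1$
in every $L^r$ with $r<\infty$. Using $Nb\sim\omega_m\rho f$, we obtain
\begin{equation}
 \E[K^mp_x^{*K}(0);K\ge2]\sim
 \Bigl(\frac{(m+2)\omega_m\rho f}{2\pi}\Bigr)^{m/2}
 \exp\Bigl(-(1+o(1))\frac{\omega_m\gamma\norm{\grad f_h}^2}{2(m+2)f}\Bigr).
 \label{eq:intensity}
\end{equation}
The same derivation applies if $K$ is restricted to
$K\le2\omega_m\rho\max f$. It also applies if the two binomial parameters
are multiplied by factors tending uniformly to one.

\paragraph{Integrating over the manifold.}
Note that $h^{-m}\rho^{m/2}=h^{-2m}\gamma^{m/2}$. By passing to subsequences,
it suffices to treat bounded $\gamma$ and $\gamma\to\infty$. For bounded
$\gamma$, uniform convergence of $\grad f_h$ proves~\eqref{eq:dense}.

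Now let $\gamma\to\infty$. Outside small fixed neighborhoods of the finitely
many critical points of $f$, the contribution to $h^{2m}\E N_\emg^T(0)$ is
$O(\gamma^{m/2}e^{-c\gamma})$. Near a critical point $z$, convergence in
$C^2$ gives a unique critical point $z_h\to z$ of $f_h$, and
$\norm{\grad f_h(x)}\ge c\,d(x,z_h)$. Substitute
$x=\exp_{z_h}(u/\sqrt\gamma)$. By dominated convergence, this neighborhood
contributes in the limit
\[
 \Bigl(\frac{(m+2)\omega_mf(z)}{2\pi}\Bigr)^{m/2}
 \int_{\R^m}\exp\Bigl(-\frac{\omega_m\norm{\Hess f(z)u}^2}{2(m+2)f(z)}\Bigr)du
 =\frac{(m+2)^mf(z)^m}{|\det\Hess f(z)|}.
\]
This proves~\eqref{eq:saturated}. The same computation with $f$ in place of
$f_h$ gives the same limit for $\Phi_f(\gamma)$, which
proves~\eqref{eq:dense}. In all cases the mean has order
$\min\{h^{-m}\rho^{m/2},h^{-2m}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}, concentration]
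At bounded load, choose $k_*\to\infty$ with $2^{k_*}=o(N^2h^m)$. Then
$k_*h^m\to0$, since $N^2h^m=O(h^{-m})$. At diverging load, take
$k_*=2\omega_m\rho\max f=o(N)$. Let $Z$ count only the relevant memories with
at most $k_*$ active patterns. The preceding proofs show that $\E Z\to\infty$
and that the omitted memories have mean $o(\E Z)$. It suffices to prove
$\E[Z(Z-1)]\le(1+o(1))(\E Z)^2$.

Condition on $X_1,\ldots,X_k$, where $k\le k_*$, and on the event that they
form the active set of a counted memory $z$. The other $N-k$ patterns are
then independent with density
\[
 \bar f=f\ind\{d(z,\cdot)>h\}/(1-b(z)).
\]
We bound the conditional mean number of other counted memories $x$,
uniformly in the conditioning. Summing over active sets then bounds the mean
number of ordered pairs.

\paragraph{Distant memories.}
If $d(x,z)>2h$, none of $X_1,\ldots,X_k$ is active at $x$, and
$\bar f=f/(1-b(z))$ on $B_h(x)$. Apply~\eqref{eq:master} to the other $N-k$
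patterns. At bounded load, each term of size at most $k_*$ increases by a
factor at most $(1-Ch^m)^{-2k_*}=1+o(1)$. At diverging load, $p_x$ is
unchanged and the binomial parameters change by factors $1+o(1)$,
so~\eqref{eq:intensity} still holds. In both cases distant pairs contribute
at most $(1+o(1))(\E Z)^2$.

\paragraph{Nearby memories at bounded load.}
A memory within $2h$ of $z$ has all its active patterns in $B_{3h}(z)$. If
$L$ of the other patterns lie in that ball, there are at most $2^{k+L}$ such
memories. The conditional mean is at most $2^{k_*}e^{C\rho}=o(\E Z)$.

\paragraph{Nearby memories at diverging load.}
Two distinct memories have distinct active sets. At the cost of a factor
two, we may therefore count only the ordered pairs $(z,x)$ with
$A(x)\not\subseteq A(z)$. Put $\delta=d(x,z)/h\in(0,2]$ and
$\ell(x)=\int_{B_h(x)}\bar f\,dV$. We claim that
\begin{equation}
 \ell(x)\asymp h^m\delta.\label{eq:lune}
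\end{equation}
The upper bound holds because points of $B_h(x)\setminus B_h(z)$ are at
distance at least $h(1-\delta)$ from $x$. For the lower bound, write
$z=\exp_x(h\delta v)$ with $\norm v=1$. Convexity of the squared distance
gives
\[
 h^{-2}d(z,\exp_xhu)^2\ge\norm u^2-2\delta\ip uv.
\]
The right side exceeds one when $1-\delta/4<\norm u^2<1$ and
$\ip uv\le-\norm u/2$. That set has volume at least $c\delta$, which
proves~\eqref{eq:lune}.

Write $A(x)=A'\cup A''$, where $A'\subseteq\{1,\ldots,k\}$ and $A''$ consists
of $j\ge1$ other indices. Apply Lemma~\ref{lem:rice} to one pattern of $A''$
and integrate over the rest. The intensity at $x$ of counted memories with
this active set is at most
\[
 C(k_*/h)^m\,\ind\bigl\{A'=\{i\le k:d(x,X_i)<h\}\bigr\}\,
 (1-\ell(x))^{N-k-j}\sup Q_x[\bar f]^{*j}.
\]
The function $Q_x[\bar f]$ has mass $\ell(x)$ and is at most $Ch^m$.
By~\eqref{eq:bc} and~\eqref{eq:lune}, the supremum is at most
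$C\ell(x)^j\delta^{-1}j^{-m/2}$. For each $x$, exactly one $A'$ contributes.
Summing over $A''$ bounds the total intensity by
\[
 C(\rho/h)^m\delta^{-1}\,\E[L^{-m/2};L\ge1],\qquad L\sim\Bin(N-k,\ell(x)).
\]
We have $\E L\asymp\rho\delta$. Markov's inequality and the Chernoff bound
$\P(L\le\E L/2)\le e^{-\E L/8}$ show that the last expectation is at most
$C\min\{\rho\delta,(\rho\delta)^{-m/2}\}$. In polar coordinates about $z$,
the conditional mean is therefore at most
\[
 C\rho^m\int_0^2\delta^{m-2}\min\{\rho\delta,(\rho\delta)^{-m/2}\}\,d\delta
 \le C'\begin{cases}\rho^{m/2},&m\ge3,\\ \rho\log\rho,&m=2,\\ \rho,&m=1.\end{cases}
\]
Under the stated conditions this is $o(\min\{h^{-m}\rho^{m/2},h^{-2m}\})$,
and hence $o(\E Z)$. Nearby pairs thus contribute $o((\E Z)^2)$ at either
load. Chebyshev's inequality completes the proof.
\end{proof}

\section{Proof of the emergence exponent on spheres}\label{app:sphere}

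For fixed $k\le m$, let $G$ be the Gram matrix of $k$ independent uniform
points of $S^m$. Its off-diagonal entries have density
\begin{equation}
 Z_{m,k}^{-1}(\det G)^{(m-k)/2}
 \label{eq:gram}
\end{equation}
on the positive definite matrices with unit diagonal
\citep[Theorem 5.1.3]{muirhead}. This domain is bounded, and the determinant
attains its maximum value one at the identity. Hence $Z_{m,k}=e^{o(m)}$.

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Suppose first that $\alpha<\alpha_c$.

\paragraph{Active sets have bounded size.}
Choose $\eta>0$ with $h+\eta<\pi/2$ and $\alpha+\log\sin(h+\eta)<0$. The
sphere has an $\eta$-net of size at most $(C/\eta)^{m+1}$, with $C$ absolute.
The probability that some ball of radius $h$ contains $k_0$ patterns is thus
at most $(C/\eta)^{m+1}(Nq_{h+\eta})^{k_0}$. By (F4), this tends to zero for a
large fixed $k_0$.

\paragraph{The upper bound.}
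If $k$ patterns lie in $B_h(x)$, the largest eigenvalue $\zeta$ of their Gram
matrix is at least $\sum_i\ip x{X_i}^2\ge k\cos^2h$. The trace is $k$, so
$\zeta\ge\zeta_k$. The arithmetic--geometric mean inequality gives
\[
 \det G\le\zeta\Bigl(\frac{k-\zeta}{k-1}\Bigr)^{k-1}
 \le\zeta_k\Bigl(\frac{k-\zeta_k}{k-1}\Bigr)^{k-1},
\]
since the middle expression decreases on $[1,k]$. By~\eqref{eq:gram} and
(F2), the mean number of memories with $k$ active patterns is at most
$e^{m\phi_k+o(m)}$. Markov's inequality for $2\le k<k_0$ proves the upper
bound in~\eqref{eq:exponent} and the assertion for $\Sigma<0$.

\paragraph{An open set of balanced configurations.}
Suppose $\phi_k=\Sigma>0$. Take $\zeta\in(\zeta_k,k)$ close to $\zeta_k$, and
let $G^\circ$ have unit diagonal and all other entries
$r=(\zeta-1)/(k-1)$. Its principal minors of order $j$ equal
$D_j=(1+(j-1)r)(1-r)^{j-1}$. The function
\[
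 \psi(t)=t\alpha+\tfrac12\log(1+(t-1)r)+\tfrac{t-1}2\log(1-r)
\]
is concave on $[0,k]$ and vanishes at zero. Also $\psi(k)\to\phi_k$ as
$\zeta\downarrow\zeta_k$. For $\zeta$ close enough to $\zeta_k$, therefore,
\begin{equation}
 \psi(j)\ge\psi(k)/k>0,\qquad1\le j\le k.\label{eq:balanced}
\end{equation}

For unit vectors with Gram matrix $G^\circ$, the normalized sum is at the
same distance $\arccos\sqrt{\zeta/k}<h$ from each vector. The logarithms at
this point sum to zero, so it is their balance point. As
$\zeta\downarrow\zeta_k$, the distance tends to
$\min\{h,\arccos k^{-1/2}\}\ge\min\{h,\pi/4\}>h/2$. We may thus assume that it
lies in $(h/2,h)$.

Realize nearby Gram matrices $G$ by the columns of $G^{1/2}$ in $S^{k-1}$.
The Hessian at the balance point is nondegenerate. By the implicit function
theorem, there is an open neighborhood $O$ of $G^\circ$ on which the balance
point exists and all $k$ distances remain in $(h/2,h)$. Since $S^{k-1}$ is
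totally geodesic in $S^m$, the same $O$ works for all $m\ge k$. Fix
$0<\varepsilon<\psi(k)/(2k)$. Shrink $O$ so that it is invariant under
permutations of the indices, and so that the logarithm of each principal
minor of order $j$ is within $\varepsilon$ of $\log D_j$.

\paragraph{The lower bound.}
Let $W$ count the $k$-subsets of patterns with Gram matrix in $O$.
By~\eqref{eq:gram},
\[
 \P(G\in O)\ge D_k^{m/2}e^{-m\varepsilon/2+o(m)},\qquad
 \E W\ge e^{m(\psi(k)-\varepsilon/2)+o(m)}.
\]
Consider two subsets sharing $j\ge1$ patterns. Given those patterns, their
Gram matrices are independent. By rotation invariance, each conditional law
depends only on the shared $j\times j$ block. Dividing the
densities~\eqref{eq:gram} for $k$ and $j$ bounds the conditional probability
of $O$ by $(D_k/D_j)^{m/2}e^{m\varepsilon+o(m)}$. Disjoint subsets are
independent, so~\eqref{eq:balanced} gives
\[
 \frac{\Var W}{(\E W)^2}\le\sum_{j=1}^ke^{-m(\psi(j)-2\varepsilon)+o(m)}
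 \longrightarrow0.
\]
A subset counted by $W$ gives an $(h/2)$-novel memory unless another pattern
lies within distance $h$ of its balance point. Given the subset, this has
probability at most $Nq_h\to0$. The number of such failures has mean
$o(\E W)$. Hence $N_\emg^\geo(h/2)\ge\E W/2$ with probability tending to one.
Letting $\varepsilon\downarrow0$ and then $\zeta\downarrow\zeta_k$
proves~\eqref{eq:exponent}.

\paragraph{The storage threshold.}
By (F4), $\alpha=\alpha_c/2$ and $\P(\mathcal A_\geo)\to e^{-\lambda}>0$.
Conditioning therefore preserves convergence in probability, and it remains
to bound $\Sigma$. Put $\sigma=\sin h$. Whenever $k(1-\sigma^2)\ge1$,
\[
 e^{2\phi_k}=F_k(\sigma):=\frac{k^k}{(k-1)^{k-1}}(1-\sigma^2)\sigma^{k-2}.
\]
For $\sigma\le1/2$ we have $F_2(\sigma)\ge3$. Otherwise choose $k\ge2$ with
$(k-1)/k\le\sigma\le k/(k+1)$. Then
$k(1-\sigma^2)\ge k(2k+1)/(k+1)^2\ge1$. At the endpoints,
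\begin{align*}
 F_k\Bigl(\frac{k-1}k\Bigr)&=\frac{2k-1}{k-1}>2,\\
 F_k\Bigl(\frac k{k+1}\Bigr)&=\frac{2k+1}{k+1}\Bigl(1+\frac1{k^2-1}\Bigr)^{k-1}
 \ge\frac{(2k+1)(k+2)}{(k+1)^2}>2,
\end{align*}
where the second line uses Bernoulli's inequality. Since $\log F_k$ is
concave, $F_k(\sigma)>2$. Thus $\Sigma>\frac12\log2$.

\paragraph{Above typical capacity.}
Let $p$ be the probability density on the unit ball of $\R^m$ proportional
to $(\sin(h\norm u)/(h\norm u))^{m-1}$, and let $K\sim\Bin(N,q_h)$. The
logarithms of $\omega_m$, of the volume of $S^m$, and of $\sup p$ are all
$O(m\log m)$ in absolute value. The spherical case of Lemma~\ref{lem:rice}
gives, as in~\eqref{eq:master},
\[
 \E N_\emg^\geo(0)=e^{O(m\log m)}\,\E[K^mp^{*K}(0);K\ge2].
\]
Convolution preserves the class of radially nonincreasing densities, so
$p^{*k}$ is largest at zero. Its second moment is at most $k$, so it gives
mass at least $1/2$ to the ball of radius $\sqrt{2k}$. Together
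with~\eqref{eq:bc}, this shows that
\[
 \frac1{2\omega_m(2k)^{m/2}}\le p^{*k}(0)\le(e/k)^{m/2}\sup p.
\]
Hence $\E N_\emg^\geo(0)=e^{O(m\log m)}\,\E[K^{m/2};K\ge2]$.

Put $\mu=Nq_h=e^{m(\alpha-\alpha_c)+o(m)}$. The binomial inequality
$\E K^{j+1}\le\mu\,\E(K+1)^j$ and Minkowski's inequality give
$(\E K^j)^{1/j}\le\mu+j$ by induction. By Jensen's inequality, for $m\ge2$,
\[
 \mu^{m/2}-1\le\E[K^{m/2};K\ge2]\le(\mu+m)^{m/2}.
\]
For $\alpha>\alpha_c$, taking logarithms proves the last assertion.
\end{proof}

\end{document}
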